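\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{A Short Convergence Proof for\\ Robust Learning under Hybrid Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data are often corrupted in both their features and their labels. The Feature and Label Recovery (FLR) method of Wei, Chen, Ye, Han and Gong repairs both with a non-convex Alternating Direction Method of Multipliers (ADMM). Their main theorem states that, if four scaled increments tend to zero, then all iterates and multipliers are bounded and every accumulation point is stationary. We give a short, self-contained proof that never estimates the augmented Lagrangian. Since the penalty grows geometrically, the hypothesis already forces the primal iterates to converge at a linear rate. This settles the theorem at once when the box constraint on the labels plays no role, which is the case that the original argument treats. An elementary argument about the large entries of one multiplier covers the general case, with no further assumption. We also derive the Rademacher bound for FLR, with smaller constants, from one application of the Cauchy--Schwarz inequality.
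\end{abstract}

\section{Introduction}
Faulty sensors damage the features of a data set, and faulty annotation damages its labels. Wei et al.~\cite{wei} call the combination \emph{hybrid noise}. Their method, FLR, fits a low-rank feature matrix and a low-rank classifier whose product lies entrywise in $[0,1]$. It is computed by an ADMM with seven blocks and five multipliers, and its main guarantee is a convergence theorem~\cite[Theorem~1]{wei}.

The only earlier proof that we know is the one in~\cite{wei} (our comments refer to the arXiv version). It first bounds the multipliers. It then tracks the augmented Lagrangian through each iteration, telescopes the resulting inequalities, and completes five squares to bound the primal variables. Finally, it passes to a limit block by block. Two points in the first stage need attention. A product of two iterates is estimated before its factors are known to be bounded. More seriously, the label update is treated as an unconstrained minimization, although the algorithm clips it to $[0,1]$. The identity that bounds the fourth multiplier can therefore fail, as Section~\ref{sec:example} shows.

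We reverse the order of the argument and begin with the primal variables. By hypothesis, four blocks move by geometrically small steps, so they converge. The linear constraints carry this convergence to the other three blocks. Our contributions are the following.
\begin{itemize}
\item We prove the full convergence theorem from the optimality conditions of the updates alone. A geometric series replaces the whole Lagrangian estimate, and it also gives linear convergence of the entire primal sequence.
\item We account for clipping, without a constraint qualification or an assumed bound on the multipliers.
\item We prove the complexity bound in the second theorem of~\cite{wei} in a few lines, without the three Rademacher lemmas used there.
\end{itemize}

\section{Related Work}
We recall two lines of work and identify the ideas taken from them.

\subsection{Convergence of ADMM}
Wang et al.~\cite{wang} and Gao et al.~\cite{gao} analyze non-convex ADMM with a fixed penalty. They need smoothness and range conditions on a final block, which FLR does not satisfy. Xu et al.~\cite{xu} and Dolgopolik~\cite{dolgopolik} obtain stationarity for other non-convex models by assuming that the multipliers are bounded. Here that boundedness is part of the conclusion.

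Three devices in our proof are known. Bounding a multiplier by recognizing it as a subgradient of a norm comes from Lin et al.~\cite{lin}, and we do this for four multipliers exactly as in~\cite{wei}. Summing geometrically small steps under a growing penalty appears in the analysis of plug-and-play ADMM by Chan et al.~\cite{chan}. Dividing by the penalty to examine the feasibility of a limit is standard for penalty methods~\cite[Chapter~17]{nocedal}.

\subsection{Boundedness of Iterative Corrections}
The perceptron stays bounded even on inconsistent data~\cite{block}. So do successive projections onto finitely many hyperplanes~\cite{aharoni}, affine subspaces of a Euclidean space~\cite{meshulam}, or polyhedra~\cite{bauschke}. Our treatment of clipping is in the spirit of these results: a correction in a given direction can occur only while the corresponding coordinate is small. We argue directly and use none of these theorems.

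\section{The FLR Method}
This section recalls the model and the algorithm of~\cite{wei}.

\subsection{Model Formulation}
Let $\tilde X\in\mathbb R^{n\times d}$ and $\tilde Y\in\mathbb R^{n\times c}$ be the observed features and labels, and let $\lambda_1,\lambda_2,\lambda_3>0$. The variables are $X,K,E_f\in\mathbb R^{n\times d}$, $Z,J\in\mathbb R^{d\times c}$ and $B,E_l\in\mathbb R^{n\times c}$. With the residuals
\[
R_1=\tilde X-X-E_f,\quad R_2=\tilde Y-B-E_l,\quad R_3=Z-J,\quad R_4=B-KJ,\quad R_5=X-K,
\]
the problem is
\begin{equation}\label{eq:model}
\begin{aligned}
\min\quad &F=\|X\|_*+\lambda_1\|Z\|_*+\lambda_2\|E_f\|_1+\lambda_3\|E_l\|_{2,1}\\
\text{s.t.}\quad &R_1=\dots=R_5=0,\qquad B\in[0,1]^{n\times c}.
\end{aligned}
\end{equation}
The norms $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_{2,1}$ sum the singular values, the absolute entries and the Euclidean row norms, respectively. We use the trace inner product, and write
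\[
N(B)=\{G:\ip{G}{B'-B}\le0\text{ for all }B'\in[0,1]^{n\times c}\}
\]
for the normal cone of the box. A feasible point is \emph{stationary} if some multipliers $M_1,\dots,M_5$ satisfy the Karush--Kuhn--Tucker conditions
\begin{equation}\label{eq:kkt}
\begin{gathered}
M_1\in\lambda_2\partial\|E_f\|_1,\quad M_2\in\lambda_3\partial\|E_l\|_{2,1},\quad
-M_3\in\lambda_1\partial\|Z\|_*,\quad M_1-M_5\in\partial\|X\|_*,\\
M_2-M_4\in N(B),\qquad M_3+K^\top M_4=0,\qquad M_5+M_4J^\top=0.
\end{gathered}
\end{equation}

\subsection{Optimization}\label{sec:alg}
Fix $\mu_0>0$ and $\rho>1$, and put $\mu_t=\mu_0\rho^t$. Iteration $t\ge1$ has two parts.

\smallskip\noindent\textbf{Update the blocks:} Minimize
\[
F+\sum_{i=1}^5\Big(\ip{M_{i,t-1}}{R_i}+\frac{\mu_{t-1}}2\|R_i\|_F^2\Big)
\]
over $X,Z,B,J,K,E_f,E_l$ in this order, keeping the other blocks at their latest values and $B$ in the box. Each subproblem is strongly convex, and the closed-form updates in~\cite{wei} are the unique minimizers. In particular, $B_t$ is the unconstrained minimizer clipped entrywise to $[0,1]$.

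\smallskip\noindent\textbf{Update the multipliers:} With $R_{i,t}$ the residual at the new point, set
\begin{equation}\label{eq:dual}
M_{i,t}=M_{i,t-1}+\mu_{t-1}R_{i,t},\qquad i=1,\dots,5.
\end{equation}

Algorithm~1 of~\cite{wei} starts from zero with $\mu_0=10^{-3}$ and $\rho=1.2$. We allow any starting point and any such $\mu_0,\rho$. As in the original theorem, the iteration runs indefinitely.

\section{Theoretical Analyses}
We state the convergence theorem and then the generalization bound. Both are proved in the Appendix.

\subsection{Convergence}
\begin{theorem}\label{thm:main}
Let $\Gamma_t=(X_t,Z_t,B_t,J_t,K_t,E_{f,t},E_{l,t},M_{1,t},\dots,M_{5,t})$ be the iterates of Section~\ref{sec:alg}. Suppose that
\begin{equation}\label{eq:hyp}
\mu_t(A_{t+1}-A_t)\to0\qquad\text{for each }A\in\{J,K,E_f,E_l\}.
\end{equation}
Then:
\begin{enumerate}
\item $(\Gamma_t)$ is bounded.
\item $(\Gamma_t)$ has an accumulation point, and every accumulation point is feasible for \eqref{eq:model} and satisfies \eqref{eq:kkt}. Its primal part is thus stationary.
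\item Each of the seven primal blocks $A$ has a limit $A^*$, and $A_t=A^*+O(\rho^{-t})$.
\end{enumerate}
\end{theorem}

The hypothesis and conclusions 1 and 2 are those of~\cite[Theorem~1]{wei}. Conclusion 3 is additional, and we prove it first.

\subsection{Generalization Bound}
\subsubsection{Preliminaries}
Let $c\ge2$. Let $\mathcal F$ be the class, assumed nonempty, of matrices $f=XZ+E_l$ with
\[
\|X\|_*\le\mathcal X_*,\qquad \|Z\|_*\le\mathcal Z_*,\qquad
\|\tilde X-X\|_1\le\mathcal E_f,\qquad \|E_l\|_{2,1}\le\mathcal E_l,
\]
where $XZ$ is a label matrix: it is binary with at most one $1$ per row. Of the last condition we use only $\|XZ\|_F\le\sqrt n$, as does the proof in~\cite{wei}.

Draw $m=nc$ matrix positions $p_1,\dots,p_m$ independently from one distribution. Let $\ell$ be a loss with values in $[0,\mathcal B]$ that is $L_\ell$-Lipschitz in its first argument. Write $R_\ell(f)$ and $\hat R_\ell(f)$ for the expectation and the sample mean of $\ell(f_p,\tilde Y_p)$. With independent uniform signs $\sigma_\alpha$, the Rademacher complexity is $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_\alpha\sigma_\alpha f_{p_\alpha}$.

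\subsubsection{Generalization Bound of FLR}
\begin{theorem}\label{thm:gen}
We have
\begin{equation}\label{eq:rad}
\mathcal R(\mathcal F)\le\frac{\mathcal E_l+\min\{\mathcal X_*\mathcal Z_*,\ \mathcal Z_*(\|\tilde X\|_F+\mathcal E_f),\ \sqrt n\}}{\sqrt{nc}}.
\end{equation}
For $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
\sup_{f\in\mathcal F}|R_\ell(f)-\hat R_\ell(f)|\le2L_\ell\mathcal R(\mathcal F)+\mathcal B\sqrt{\frac{\ln(2/\delta)}{2nc}}.
\end{equation}
For either one-sided deviation, $\ln(1/\delta)$ suffices.
\end{theorem}

Inequality \eqref{eq:rad} implies the complexity bound of~\cite[Theorem~2]{wei}, whose terms carry the extra factors $\sqrt{3\ln c}$, $\sqrt{\ln(2\max\{n,c\})}$, $\sqrt d$ and $\sqrt2$. The two-sided bound is printed there with $\ln(1/\delta)$. Under independent sampling that form can fail (Appendix~\ref{app:gen}), so \eqref{eq:dev} differs from it in this constant.

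\section{Illustration of Convergence}\label{sec:example}
An exact computation shows why the normal cone cannot be omitted. Take $n=d=1$, $c=2$, $\tilde X=0$, $\tilde Y=(1,0)$ and $\lambda_3=10^{-4}$, with the starting point and penalties of~\cite{wei}. Everything stays zero except the first entries of $B,E_l,M_2,M_4$:
\[
\begin{array}{c|cccc}
t&B_t&E_{l,t}&M_{2,t}/\mu_0&M_{4,t}/\mu_0\\\hline
1&1/2&2/5&1/10&1/2\\
2&2/15&13/15&1/10&33/50\\
\ge3&0&1&1/10&33/50
\end{array}
\]
Before clipping, the first entry of $B_t$ is $-23/180$ for $t=3$ and $-0.28\rho^{1-t}$ for $t\ge4$. The sequence is eventually constant, so \eqref{eq:hyp} holds. However, the relation $M_{2,t}-M_{4,t}\to0$, by which~\cite{wei} bounds $M_{4,t}$, fails. The limit does satisfy $M_2-M_4\in N(B)$, as Theorem~\ref{thm:main} asserts.

\section{Conclusion}
The convergence theorem for FLR needs no descent estimate. Its hypothesis makes the primal steps summable, and the optimality conditions then bound the multipliers, with or without clipping. Like the original, the theorem is conditional on \eqref{eq:hyp}. We do not address which data satisfy that condition.

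\appendix
\section{Supplementary Material}

\subsection{The Proof of Convergence (Theorem~\ref{thm:main})}
\begin{proof}
Write $\Delta_tA=\mu_{t-1}(A_t-A_{t-1})$ and $W_t=M_{4,t}$. The optimality condition of each update involves $M_{i,t-1}+\mu_{t-1}R_i$, with $R_i$ evaluated at the partly updated point. By \eqref{eq:dual}, this differs from $M_{i,t}$ only through the blocks not yet updated. For example, in the $B$-update, $W_{t-1}+\mu_{t-1}(B_t-K_{t-1}J_{t-1})=W_t+\Delta_t(KJ)$. The conditions for $E_f,E_l,Z,X,B,J,K$ are therefore
\begin{subequations}\label{eq:opt}
\begin{align}
M_{1,t}&\in\lambda_2\partial\|E_{f,t}\|_1,\label{o:Ef}\\
M_{2,t}&\in\lambda_3\partial\|E_{l,t}\|_{2,1},\\
-M_{3,t}-\Delta_tJ&\in\lambda_1\partial\|Z_t\|_*,\\
M_{1,t}-M_{5,t}+\Delta_tE_f-\Delta_tK&\in\partial\|X_t\|_*,\label{o:X}\\
M_{2,t}-W_t+\Delta_tE_l-\Delta_t(KJ)&\in N(B_t),\label{o:B}\\
M_{3,t}+K_{t-1}^\top\big(W_t+(\Delta_tK)J_t\big)&=0,\label{o:J}\\
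M_{5,t}+W_tJ_t^\top&=0.\label{o:K}
\end{align}
\end{subequations}

\noindent\textbf{1. The primal blocks converge.}
By \eqref{eq:hyp}, the steps of $J,K,E_f,E_l$ are $O(\rho^{-t})$. Summing a geometric series gives
\begin{equation}\label{eq:rate}
A_t=A^*+O(\rho^{-t})
\end{equation}
for these four blocks. Hence $\Delta_t(KJ)=(\Delta_tK)J_t+K_{t-1}\Delta_tJ\to0$, and all the $\Delta_t$ terms in \eqref{eq:opt} tend to zero.

The subgradients of a norm are uniformly bounded, so \eqref{o:Ef}--\eqref{o:X} bound $M_{1,t},M_{2,t},M_{3,t},M_{5,t}$ in turn. By \eqref{eq:dual}, $R_{i,t}=O(\rho^{-t})$ for $i\ne4$. Thus \eqref{eq:rate} also holds for $X=K+R_5$, $Z=J+R_3$ and $B=\tilde Y-E_l-R_2$. This is conclusion 3.

Only $W_t$ remains to be bounded. If clipping occurs just finitely often, the left side of \eqref{o:B} is eventually zero, so $W_t$ is bounded and one can go straight to Step 4. Steps 2 and 3 cover the general case.

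\medskip\noindent\textbf{2. The steps of $W_t$ are bounded.}
Put $D=B^*-K^*J^*$. By \eqref{eq:dual} and \eqref{eq:rate},
\[
W_t-W_{t-1}=\mu_{t-1}D+O(1),\qquad\text{so}\qquad W_t=\frac{\mu_t}{\rho-1}D+O(t).
\]
Testing \eqref{o:B} against the point $0$ of the box bounds $\ip{W_t}{B_t}$ from above. By \eqref{o:K}, $\ip{W_t}{K_tJ_t}=-\ip{M_{5,t}}{K_t}$ is bounded. So $\ip{W_t}{B_t-K_tJ_t}$ is bounded above. Dividing by $\mu_t$ and taking the limit gives $\|D\|_F^2\le0$.

Hence $D=0$ and $W_t=O(t)$. Replacing $K_{t-1}$ and $J_t$ by their limits in \eqref{o:J} and \eqref{o:K} now costs only $O(t\rho^{-t})$. We obtain
\begin{equation}\label{eq:W}
B^*=K^*J^*,\qquad W_t-W_{t-1}=O(1),\qquad K^{*\top}W_t=O(1),\qquad W_tJ^{*\top}=O(1).
\end{equation}

\noindent\textbf{3. $W_t$ is bounded.}
Let $p$ and $q$ denote matrix positions. By \eqref{o:B}, the entries $W_{t,p}$ with $0<B_{t,p}<1$ are uniformly bounded. Since $B_t\to B^*$, only finitely many pairs $(t,p)$ have $B_{t,p}\in\{0,1\}\setminus\{B^*_p\}$. So there is a constant $C$ such that
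\begin{equation}\label{eq:frozen}
|W_{t,p}|>C\quad\Longrightarrow\quad B_{t,p}=B^*_p.
\end{equation}

Suppose that $W_t$ is unbounded. Then some entry is unbounded, and we can choose a \emph{maximal} nonempty set $I$ of positions for which $w_t=\min_{p\in I}|W_{t,p}|$ is unbounded. By maximality, we can enlarge $C$ so that $\min\{w_t,|W_{t,q}|\}\le C$ for all $t$ and all $q\notin I$. We also take $C\ge w_0$. Call a time $t$ \emph{high} if $w_t>C$. At a high time, the entries of $W_t$ outside $I$ are at most $C$ in absolute value, and $B_t$ agrees with $B^*$ on $I$ by \eqref{eq:frozen}.

Let $P$ be the orthogonal projection onto the kernel of the linear map
\[
T(U)=\big(K^{*\top}U,\ UJ^{*\top},\ (U_q)_{q\notin I}\big).
\]
By \eqref{eq:W}, $T(W_t)$ is bounded over the high times. Since $T$ is injective on the finite-dimensional space $(\ker T)^\perp$,
\begin{equation}\label{eq:perp}
W_t-PW_t=O(1)\qquad\text{at high times.}
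\end{equation}
Any $U\in\ker T$ is supported on $I$ and is orthogonal to all products with left factor $K^*$ or right factor $J^*$. At a high time we thus have $\ip{U}{B_t}=\ip{U}{B^*}=\ip{U}{K^*J^*}=0$, and so
\[
\ip{U}{W_t-W_{t-1}}=-\mu_{t-1}\ip{U}{K_tJ_t}=-\mu_{t-1}\ip{U}{(K_t-K^*)(J_t-J^*)}.
\]
By \eqref{eq:rate}, this gives
\begin{equation}\label{eq:par}
P(W_t-W_{t-1})=O(\rho^{-t})\qquad\text{at high times.}
\end{equation}

Now let $t$ be high, and let $s\ge1$ be the start of the run of consecutive high times that contains $t$. Summing \eqref{eq:par} from $s+1$ to $t$ and using \eqref{eq:perp} at $s$ and $t$ bounds $W_t-W_s$ independently of $s$ and $t$. Also $W_s-W_{s-1}=O(1)$ by \eqref{eq:W}. As $s-1$ is not high, $w_t\le w_{s-1}+O(1)\le C+O(1)$. This contradicts the choice of $I$ and proves conclusion 1.

\medskip\noindent\textbf{4. Accumulation points are stationary.}
The bounded sequence $(\Gamma_t)$ has an accumulation point. Every such point is feasible, since the box is closed and $R_{i,t}=(M_{i,t}-M_{i,t-1})/\mu_{t-1}\to0$. The subdifferential of a norm and the normal cone $N$ have closed graphs. Along any convergent subsequence, \eqref{eq:opt} therefore tends to \eqref{eq:kkt}, because the $\Delta_t$ terms vanish and $K_{t-1}\to K^*$. This is conclusion 2.
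\end{proof}

\subsection{The Proof of the Generalization Bound (Theorem~\ref{thm:gen})}\label{app:gen}
\begin{proof}
We use the usual estimate for a Euclidean ball (cf.~\cite{bartlett}). Let $S=\sum_\alpha\sigma_\alpha e_{p_\alpha}$, where $e_p$ is the matrix unit at position $p$. Independence of the signs gives $\mathbb E\|S\|_F^2=m$. By Cauchy--Schwarz,
\[
\mathcal R(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\ip{f}{S}\le\frac1{\sqrt m}\sup_{f\in\mathcal F}\|f\|_F.
\]
Inequality \eqref{eq:rad} follows, because
\[
\|E_l\|_F\le\mathcal E_l,\qquad
\|XZ\|_F\le\min\{\mathcal Z_*\|X\|_F,\sqrt n\},\qquad
\|X\|_F\le\min\{\mathcal X_*,\|\tilde X\|_F+\mathcal E_f\}.
\]

The passage from complexity to risk is standard, and~\cite{wei} also takes it as known. If the functions in a class $\mathcal G$ take values in an interval of length $\mathcal B$, then with probability at least $1-\delta$ every expectation exceeds its sample mean by at most $2\mathcal R(\mathcal G)+\mathcal B\sqrt{\ln(1/\delta)/(2m)}$~\cite[Theorem~3.3]{mohri}. Composing a class with $L_\ell$-Lipschitz maps multiplies its complexity by at most $L_\ell$~\cite[Lemma~5.7]{mohri}. Applying these facts to $\ell$ and to $-\ell$ gives the one-sided bounds. A union bound gives \eqref{eq:dev}.
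\end{proof}

To see that $\ln(1/\delta)$ does not suffice in \eqref{eq:dev}, take $n=1$, $c=2$, $\tilde Y=(1,0)$ and $\mathcal Z_*=\mathcal E_l=0$, so that $\mathcal F=\{0\}$. Use uniform sampling and $\ell(u,y)=\min\{1,|u-y|\}$. The deviation equals $1/2$ with probability $1/2$, whereas the bound for $\delta=0.4$ would be $\frac12\sqrt{\ln2.5}<\frac12$.

\end{document}
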